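# Horizon-Free Planning Complexity of General Reinforcement Learning under Bounded Bias Span

Claude

*Autonomous unpublished manuscript*

## Abstract

General Reinforcement Learning (GRL) lets the environment depend on the whole interaction history. Extreme State Aggregation (ESA) compresses these histories into finitely many states so that every optimal policy of every surrogate MDP is near-optimal in the environment. The known bounds on the number of states diverge with the horizon $H=1/(1-\gamma)$, and none covers the average reward.

We remove the horizon for environments with bias span at most $D$. With $A$ actions and a loss of $\varepsilon$ per step, $O(A2^A(D/\varepsilon)^3)$ states suffice at every discount factor. They also suffice for the average reward if the surrogate is solved to Blackwell optimality. Such an abstraction must use the past even when the environment is Markov. In some deterministic two-action MDPs of span 1, ordinary state aggregation needs $\Omega(\sqrt H)$ states for a loss of $1/5$, and an unbounded number for the average reward.

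Without a span assumption, we determine the exact order at high accuracy. For $A\ge3$, $\gamma\ge3/4$ and $\varepsilon\le c\,2^{-A}A^{-3}H^{-6}$, with $c$ an absolute constant, the worst-case number of states is $\Theta(A2^AH^2/\varepsilon)$. In this regime the upper bound of Majeed and Hutter is therefore optimal.

## 1 Introduction

Most reinforcement learning algorithms are designed for a finite Markov Decision Process (MDP). GRL drops this assumption, and the price is that no history is seen twice. An agent that wants to use MDP methods must first map histories to states. It then plans in a *surrogate MDP*, obtained by averaging over the histories in each state. The averaging weights depend on how the data were collected, so the abstraction should work for all weights.

ESA shows that such abstractions always exist, with a size that depends only on the number of actions, the accuracy and the discount factor. The last dependence is a serious limitation. In a continuing task, the discount factor is often a stand-in for the long-run average reward, and one would like to send it to 1. But an abstraction makes a rounding error at every step, and the surrogate accumulates these errors over the whole horizon. We ask whether this can be avoided.

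**Related Work.** Let $A$ be the number of actions, $H=1/(1-\gamma)$ the horizon, and $\varepsilon$ the tolerated loss per step. Hutter [7] proved the first uniform bound, $(O(H^2/\varepsilon))^A$. Majeed and Hutter [9] made the dependence on $A$ polylogarithmic by sequentializing the actions. In [10] they introduced VADP abstractions, which need
$$O\big(A\,2^A\,H^2/\varepsilon\big) \tag{1}$$
states with the original actions and $O(H^2\log^3A/\varepsilon)$ states with sequentialized ones. They left lower bounds open. We keep the original actions throughout.

Our main result (Theorem 8) concerns environments with bias span at most $D$, the usual formalization of the ability to recover from mistakes [1]. For them, (1) improves to
$$O\Big(A\,2^A\cdot\frac D\varepsilon\cdot\min\Big\{H,\frac{D^2}{\varepsilon^2}\Big\}\Big). \tag{2}$$
This includes the average reward, $H=\infty$, with Blackwell-optimal surrogate policies. A variant holds in every environment if the benchmark is a policy with bounded averaging time (Theorem 9). We complement (2) with three lower bounds.

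- No bound independent of $H$ holds for abstractions that see only the current state of an MDP, even with $A=2$, $D=1$ and $\varepsilon=1/5$ (Theorem 10).
- For the average reward and $\varepsilon\le1/16$, the worst-case number of bits in a state is $\Theta(A+\log(D/\varepsilon))$ (Theorem 11).
- Over all environments, (1) is optimal up to an absolute constant when $A\ge3$, $\gamma\ge3/4$ and $\varepsilon\le c\,2^{-A}A^{-3}H^{-6}$ (Theorem 16).

Earlier average-reward guarantees for aggregation are of a different kind. Ortner [11] and Ortner, Maillard and Ryabko [12] assume approximately equal transition probabilities within a state. Van Roy [15] uses particular weights, and Dong, Van Roy and Zhou [4] use a particular learning algorithm. The last two papers also give specific aggregations whose loss grows with the horizon, whereas our lower bounds apply to every aggregation of a given size.

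One can also change the planner's objective to a smaller discount factor tuned to $D/\varepsilon$, as in [16]. We require the planner to optimize the actual criterion. The benefit of periodic policies under approximation is known [13, 14]. Our construction combines such a clock with the VADP features of [10] and with one state in which all information is discarded.

**Notation.** We write $h'$ for the history that follows $h$, and $\dot h$ for another history. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants only.

**Paper Structure.** Section 2 gives the setup and recalls the VADP guarantee. Section 3 proves the horizon-free bound, and Section 4 shows what any such bound requires. Section 5 proves the lower bound that matches (1).

## 2 Problem Setup

**General Reinforcement Learning.** The agent has $A\ge2$ actions and receives percepts from a countable set. Let $\mathcal H$ be the set of finite histories that have positive probability under some policy. Action $a$ at history $h$ yields an expected reward $r(ha)\in[0,1]$ and a random next history $h'$.

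Let $G_n^\pi(h)$ be the expected sum of the next $n$ rewards under policy $\pi$. For $\gamma<1$, the discounted value is
$$V^\pi(h)=(1-\gamma)\sum_{n\ge1}\gamma^{n-1}G_n^\pi(h),\qquad V^*=\sup_\pi V^\pi. \tag{3}$$
A policy $\pi$ is *$(\varepsilon,\gamma)$-optimal* if $V^*(h)-V^\pi(h)\le\varepsilon H$ for all $h$. It is *$(\varepsilon,1)$-optimal* if
$$\liminf_n G_n^\pi(h)/n\ \ge\ \limsup_n G_n^{\dot\pi}(h)/n-\varepsilon$$
for all $h$ and all policies $\dot\pi$. We put $H=\infty$ when $\gamma=1$.

**Definition 1 (Recoverability).** Let $D\ge1$. An environment is *$D$-recoverable*, or has bias span at most $D$, if there are $\rho\in[0,1]$ and $\beta:\mathcal H\to[0,D]$ such that, for all $h$,
$$\rho+\beta(h)=\max_a\big\{r(ha)+\mathbb E[\beta(h')\mid ha]\big\}.$$

By telescoping, every policy has $G_n^\pi\le n\rho+D$, and a policy that attains the maximum has $G_n^\pi\ge n\rho-D$. Hence $|V^*-\rho H|\le D$. Every finite MDP of diameter at most $D$ is $D$-recoverable [1]. The definition itself needs neither the Markov property nor finiteness.

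**Planning with Surrogate MDPs.** An *abstraction* is a map $\psi$ from $\mathcal H$ onto a set of $S<\infty$ states. If the percepts form an MDP and $\psi$ depends only on the last percept, we call $\psi$ *memoryless*. This is classical state aggregation [8].

**Definition 2 (Surrogate MDP [7, 10]).** A *dispersion* $B$ assigns to each state $s$ and action $a$ a probability distribution $B(\cdot\mid sa)$ on $\psi^{-1}(s)$. Its surrogate MDP has rewards and transitions
$$\bar r(sa)=\sum_hB(h\mid sa)\,r(ha),\qquad \bar\mu(s'\mid sa)=\sum_hB(h\mid sa)\Pr[\psi(h')=s'\mid ha].$$

For $\gamma<1$, we write $v^*$ and $q^*$ for the optimal value functions of a surrogate. An optimal policy is a map from states to actions that is greedy for $q^*$. For $\gamma=1$, "optimal" means Blackwell optimal, that is, optimal for all discount factors close enough to 1. Every finite MDP has such a policy [2]. A surrogate policy $\pi$ is *uplifted* to the policy $\pi\circ\psi$.

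**Definition 3 (Safe Abstraction).** An abstraction is *$(\varepsilon,\gamma)$-safe* if every optimal policy of every surrogate uplifts to an $(\varepsilon,\gamma)$-optimal policy.

**Extreme State Aggregation.** We use the following result.

**Theorem 4 (Majeed and Hutter [10]).** *Let $\gamma<1$ and $\eta>0$. Suppose that the histories in each state have values $V^*$ within $\eta$ of each other, share an optimal action, and have the same set of $(1+3\gamma)\eta H$-optimal actions. Then every optimal policy of every surrogate uplifts with a loss of at most $(1+3\gamma)\eta H^2$.*

Take $\eta=\varepsilon/(4H)$. If $V^*$ lies in an interval of length $L$, we get a safe abstraction with at most $(4LH/\varepsilon+2)A2^{A-1}$ states. The case $L=H$ is (1).

## 3 Horizon-Free Upper Bound

Rounding errors matter only when they affect two actions differently. We therefore send all histories through a single state at regular intervals. Whatever the surrogate predicts beyond that state adds the same amount to every action value. The agent acts blindly in this state, but a recoverable environment forgives an occasional blind step.

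Fix $D\ge1$, $0<\varepsilon\le1$ and $\rho\in[0,1]$. Put
$$p=\lfloor 8D/\varepsilon\rfloor,\qquad \delta=\frac{\varepsilon^2}{128D},\qquad \tau=\frac\varepsilon4,$$
so that $4p\delta\le\tau$. Define $U_0=0$ and
$$U_k(ha)=r(ha)-\rho+\mathbb E[U_{k-1}(h')\mid ha],\qquad U_k(h)=\max_aU_k(ha).$$
Thus $U_k(h)$ is the optimal $k$-step return minus $k\rho$. Let $R$ bound $|U_k(h)|$ for all $h$ and all $k\le p$. Let $a_k(h)$ be the first maximizing action, and let
$$\mathcal A_k(h)=\{a:U_k(h)-U_k(ha)\le\tau\}.$$

**Definition 5 (Clocked Abstraction).** The *clock* $k(h)\in\{0,\dots,p\}$ is congruent to minus the length of $h$ modulo $p+1$. If $k(h)=0$, then $\psi(h)=\bot$. If $k=k(h)\ge1$, then
$$\psi(h)=\big(k,\ \lfloor U_k(h)/\delta\rfloor,\ a_k(h),\ \mathcal A_k(h)\big).$$

The clock counts down to 0 and then restarts at $p$. Since $a_k(h)\in\mathcal A_k(h)$, the number of states satisfies
$$S\le 1+p\,(2R/\delta+2)\,A2^{A-1}. \tag{4}$$

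**Lemma 6.** *Let $\gamma<1$ satisfy $(1-\gamma)R\le\delta$, and let $k=k(h)\ge1$. In every surrogate, all optimal actions at $\psi(h)$ belong to $\mathcal A_k(h)$.*

*Proof.* Subtract $\rho$ from all rewards, which does not change the optimal actions. For a state $s$ with clock $k$, put
$$\tilde v(s)=v^*(s)-\gamma^kv^*(\bot),\qquad \tilde q(sa)=q^*(sa)-\gamma^kv^*(\bot).$$
Then $\tilde v(\bot)=0$ and $\tilde v(s)=\max_a\tilde q(sa)$. If $k\ge1$, every successor of $s$ has clock $k-1$. Hence
$$\tilde q(sa)=\sum_{\dot h}B(\dot h\mid sa)\Big\{r(\dot ha)-\rho+\gamma\,\mathbb E[\tilde v(\psi(\dot h'))\mid\dot ha]\Big\}.$$

We prove $|\tilde v(\psi(h))-U_k(h)|\le2k\delta$ by induction on $k=k(h)$. The case $k=0$ holds with equality. For $k\ge1$, the term in braces differs from $U_k(\dot ha)$ by at most
$$2(k-1)\delta+(1-\gamma)R\le(2k-1)\delta.$$
All histories in $s=\psi(h)$ have the same $a_k$ and $\mathcal A_k$, and their values $U_k$ differ by less than $\delta$. Therefore, for all $a$ and all $b\notin\mathcal A_k(h)$,
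$$\tilde q(sa)\le U_k(h)+2k\delta,\qquad \tilde q(sa_k)\ge U_k(h)-2k\delta,\qquad \tilde q(sb)<U_k(h)+2k\delta-\tau.$$
The first two inequalities complete the induction. The last two give $\tilde q(sb)<\tilde q(sa_k)$, because $\tau\ge4k\delta$. ∎

The next lemma accounts for the blind steps.

**Lemma 7.** *Suppose that $U_p(h)\ge-D$ for all $h$. If a policy $\pi$ plays from $\mathcal A_{k(h)}(h)$ whenever $k(h)\ge1$, then for all $h$ and $n$,*
$$G_n^\pi(h)\ge n(\rho-\varepsilon/2)-2R-2D.$$

*Proof.* Let $\Phi(h)=U_{k(h)}(h)$, and let $a$ be the action played at $h$. We have
$$r(ha)-\rho+\mathbb E[\Phi(h')\mid ha]-\Phi(h)\ \ge\ \begin{cases}-\tau,&k(h)\ge1,\\-2D,&k(h)=0.\end{cases}$$
The first case is the definition of $\mathcal A_k$. The second uses $\Phi(h)=0$, $\Phi(h')\ge-D$ and $r(ha)-\rho\ge-1\ge-D$.

Among $n$ consecutive steps, at most $n/(p+1)+1\le n\varepsilon/(8D)+1$ have clock 0. Summing over the steps and using $|\Phi|\le R$ gives the claim. ∎

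We can now prove the main result.

**Theorem 8.** *Let $D\ge1$ and $0<\varepsilon\le1$. Every $D$-recoverable environment has an abstraction with*
$$S\le1033\,A\,2^A\,(D/\varepsilon)^3$$
*states that is $(\varepsilon,\gamma)$-safe simultaneously for $\gamma=1$ and for all $\gamma$ with $H\ge128(D/\varepsilon)^2$. Consequently, for each $\gamma\in[0,1]$ it has an $(\varepsilon,\gamma)$-safe abstraction whose size is bounded by (2).*

*Proof.* Use the clocked abstraction with the $\rho$ of Definition 1. Then $|U_k|\le D$ for all $k$, so we may take $R=D$. The size bound follows from (4).

The condition on $H$ says that $(1-\gamma)D\le\delta$. So Lemma 6 applies to every optimal policy of every surrogate. It also applies to a Blackwell-optimal policy, which is optimal for some such $\gamma<1$. Let $\pi$ be the uplifted policy. By Lemma 7, every policy $\dot\pi$ satisfies
$$G_n^{\dot\pi}(h)-G_n^\pi(h)\le n\varepsilon/2+5D.$$
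This proves the claim for $\gamma=1$. For $\gamma<1$,
$$V^*(h)-V^\pi(h)\overset{(a)}{\le}\varepsilon H/2+5D\overset{(b)}{\le}\varepsilon H,$$
where (a) uses (3), and (b) holds because $H\ge10D/\varepsilon$.

Finally, if $H<128(D/\varepsilon)^2$, apply Theorem 4 with $L=2D$. This gives $O(A2^ADH/\varepsilon)$ states. ∎

The construction also gives a guarantee in environments that are not recoverable. The benchmark is then a policy with bounded averaging time, as in [4].

**Theorem 9.** *Let $D\ge1$, $0<\varepsilon\le1$ and $\rho\in[0,1]$. In an arbitrary environment, suppose that some policy collects an expected reward of at least $n\rho-D$ in $n$ steps, for all $n$ and from every history. Then there is an abstraction with $O(A2^AD^3/\varepsilon^4)$ states such that every Blackwell-optimal policy of every surrogate uplifts to a policy with $\liminf_nG_n(h)/n\ge\rho-\varepsilon$ for all $h$.*

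*Proof.* The assumption gives $U_p\ge-D$, and $R=p$ is always a valid bound. Apply (4), Lemma 6 with $\gamma$ close enough to 1, and Lemma 7. ∎

## 4 Limits of Horizon-Free Abstraction

**Memory.** A clock looks superfluous in an MDP, whose current state already determines the law of the future. The abstractions of [7, 10] are indeed memoryless there, since they are built from value functions. The next result shows that no memoryless abstraction can replace ours.

**Theorem 10.** *For every $n\ge11$, there is a deterministic, communicating, 1-recoverable MDP with $2n$ states and two actions that has the following property. If $H\ge n^2$, including the case $\gamma=1$, then every memoryless $(1/5,\gamma)$-safe abstraction has at least $n$ states. This remains true if only action-independent dispersions are considered.*

*Proof.* Arrange positions $0,\dots,2n-1$ in a ring. The action *stay* keeps the position and pays $1/2$. The action *move* advances by one position. It pays $1/2+1/n$ from positions $0,\dots,n-1$ and 0 from the others.

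Definition 1 holds with $\rho=1/2$. Take $\beta(i)=1-i/n$ for $i<n$, $\beta(2n-1)=1/2$, and $\beta=0$ elsewhere.

Let $\psi$ be memoryless with fewer than $n$ states. Choose $0\le i<i'<n$ with $\psi(i)=\psi(i')$ and $i'-i$ minimal. Positions $i,\dots,i'-1$ then lie in distinct states, and we make them the representatives of these states. Represent every other state by its member that needs the fewest moves to reach $i$. For both actions, let $B$ be a point mass on a history ending in the representative.

In the surrogate, *move* cycles through $\psi(i),\dots,\psi(i'-1)$ and pays $1/2+1/n$ at each step. From any other state, it leads to this cycle or to a state whose representative is closer to $i$. So it reaches the cycle in fewer than $n$ steps.

Subtract $1/2$ from all surrogate rewards. For $n^2\le H<\infty$ we have $\gamma^n\ge1-1/n$, so every state satisfies
$$v^*(s)\ge-\frac n2+\gamma^n\frac Hn>0.$$
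Hence $q^*(s,\textit{stay})=\gamma v^*(s)<v^*(s)$. Always moving is the unique optimal policy for all these $\gamma$, and so also the unique Blackwell-optimal policy.

In the true MDP, this policy has average reward $1/4+1/(2n)$. From position $n$, its discounted value is at most $(1/4+1/(2n))H$. Staying earns $1/2$ per step, and $1/4-1/(2n)>1/5$. ∎

Taking $n=\lfloor\sqrt H\rfloor$ gives the $\Omega(\sqrt H)$ bound. By Theorem 8, the same MDPs have safe history-based abstractions of constant size.

**The Remaining Parameters.** Even with memory, each of $2^A$, $D$ and $1/\varepsilon$ must appear in a horizon-free bound.

**Theorem 11.** *Let $A\ge2$, $D\ge1$, $0<\varepsilon\le1/16$ and $H>D/\varepsilon$, including the case $\gamma=1$. Then some $D$-recoverable environment has no $(\varepsilon,\gamma)$-safe abstraction with fewer than $\max\{2^A-1,\ D/(32\varepsilon)\}$ states.*

*Proof.* We give one environment for each term.

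In the first, the initial percept announces a nonempty set $T$ of actions. From then on, actions in $T$ pay 1 and the others pay 0. This environment has $\rho=1$ and $\beta=0$.

Let $T(s)$ be the union of the sets announced by the histories in state $s$. Choose $B$ so that $\bar r(sa)=1$ for all $a\in T(s)$. Every policy with $\pi(s)\in T(s)$ for all $s$ is then optimal. If $S<2^A-1$, some nonempty $T$ differs from every $T(s)$. At each state containing a history that announced $T$, we can therefore choose $\pi(s)\in T(s)\setminus T$. The uplifted policy earns 0 after $T$ is announced, so $\psi$ is not safe.

For the second environment, put
$$k=\lfloor2D\rfloor,\qquad n=\lfloor k/(4\varepsilon)\rfloor,\qquad \theta=k/(2n)\in[2\varepsilon,4\varepsilon].$$
Take a ring with $k$ consecutive *low* positions followed by $n$ *high* positions. Moving pays 0 from a low position and $1/2+\theta$ from a high one. All other actions stay and pay $1/2-\theta$. This environment has $\rho=1/2$ and bias span $k/2\le D$.

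Suppose that $S<D/(32\varepsilon)$. Write $ha$ for the unique successor of $h$ under $a$. For $\gamma<1$, consider the fixed point of the contraction
$$v(s)=\max_a\ \min_{h\in\psi^{-1}(s)}\{r(ha)+\gamma v(\psi(ha))\}.$$
The minima range over finitely many values. Point masses on minimizers give a *pessimistic* surrogate with $v^*=v$. Let $\pi$ be one of its optimal policies.

For $\gamma=1$, note that there are only finitely many point-mass surrogates. One of them is therefore pessimistic along a sequence of discount factors tending to 1. Let $\pi$ be Blackwell optimal for it, and work with a member of the sequence for which $\pi$ is optimal.

Subtract $1/2-\theta$ from all rewards. Staying now pays 0, so $v\ge0$. Along a trajectory of the uplifted policy, we thus have
$$v(\psi(h))\le r(ha)+v(\psi(ha)).$$
So $v$ does not fall at a stay, rises by at least $1/4$ at a low move, and falls by at most $2\theta$ at a high move.

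During one passage through the high positions, the running minimum of $v$ can decrease only on entering a state not yet seen in that passage. The net fall is therefore at most $2\theta S<k/4$. The low positions raise $v$ by at least $k/4$, so each lap raises $v$ by at least a fixed positive amount.

Since $v$ is bounded, the policy eventually stays forever. From that history it loses $\theta>\varepsilon$ in average reward, and at least $\theta H-D>\varepsilon H$ in discounted value. ∎

For the average reward, Theorems 8 and 11 give $\log S=\Theta(A+\log(D/\varepsilon))$ in the worst case. Letting $D$ grow shows that no uniform bound covers all environments.

## 5 Optimality of the VADP Bound

We return to arbitrary environments. The main difficulty is that an abstraction may depend on past actions, and so may route different actions to different states. Our estimates therefore hold for all pasts at once.

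Fix $A\ge3$, $3/4\le\gamma<1$ and $0<\varepsilon\le c\,2^{-A}A^{-3}H^{-6}$. The absolute constant $c$ is chosen in Lemma 14. Put
$$\alpha=\varepsilon H,\qquad \omega=2\alpha H,\qquad n=\lceil H\rceil,\qquad \Lambda=(A-2)2^{A-3}.$$

**The Script Environment.** Let $\mathbb F=\mathbb Q(\gamma,\varepsilon)$, a countable dense field. For a reward vector $r\in(\mathbb F\cap[0,1])^A$, the *gap* of action $a$ is $g_a=\max_br_b-r_a$. A *script* is a finite nonempty sequence of reward vectors in each of which action 1 has gap $2\alpha$.

The first percept announces a script, and every script has positive probability. At each step, the environment pays according to the first vector. It then discards that vector, unless it is the only one left.

Each history has a remaining script $x$, which determines its optimal value $V^*(x)$. The loss of a policy is the discounted sum of the gaps of its actions. We again write $ha$ for the successor of $h$.

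For the rest of the section, suppose that $\psi$ is $(\varepsilon,\gamma)$-safe and that
$$S<\frac{\Lambda H^2}{384\,\varepsilon}. \tag{5}$$
We will derive a contradiction.

**Trimmed Values.** A triple $(s,a,s')$ is an *edge* if some $h$ has $\psi(h)=s$ and $\psi(ha)=s'$. Let $r^-(sas')$ and $r^+(sas')$ be the infimum and supremum of $r(ha)$ over these $h$. For an integer $M\ge1$, define
$$\begin{aligned}
\ell(sa)&=\text{the $M$-th smallest of }\ r^-(sas')+\gamma\,\ell(s'),&\ell(s)&=\max_a\ell(sa),\\
u(sa)&=\text{the $M$-th largest of }\ r^+(sas')+\gamma\,u(s'),&u(s)&=\max_au(sa),
\end{aligned}$$
where $s'$ ranges over the successors of $(s,a)$. If there are fewer than $M$ successors, put $\ell(sa)=H$ and $u(sa)=0$.

Both systems are $\gamma$-contractions on $[0,H]^S$, so they have unique solutions. For $M=1$, they are the pessimistic and optimistic values familiar from bounded-parameter MDPs [6].

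**Lemma 12.** *If $\psi(h)=\psi(\dot h)$, then $|V^*(h)-V^*(\dot h)|\le\omega$.*

*Proof.* By safety, no optimal policy of any surrogate plays action 1. Hence $v^*$ does not depend on the distributions $B(\cdot\mid s1)$. Replacing one of them by a point mass shows that every surrogate satisfies
$$v^*(\psi(h))\ge r(h1)+\gamma v^*(\psi(h1))\quad\text{for all }h.$$
Iterating gives $v^*(\psi(h))\ge V^*(h)-2\alpha H$.

Now take $M=1$. Then $\ell(\psi(h))\le\max_a\{r(ha)+\gamma\ell(\psi(ha))\}$, so $\ell\circ\psi\le V^*$. Point masses that attain the minima defining $\ell$ within $\xi>0$ give a surrogate with $v^*\le\ell+\xi H$. Letting $\xi\to0$, we obtain
$$V^*(h)-\omega\le\ell(\psi(h))=\ell(\psi(\dot h))\le V^*(\dot h).$$
The claim follows by symmetry. ∎

From now on, let
$$M=n+\lceil\log_2(4SA)\rceil,\qquad P(s)=\{b:u(sb)>\ell(s)\}.$$
Trimming allows a single surrogate to realize low and high values at the same time. The proof uses Erdős's random two-coloring argument [5].

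**Lemma 13.** *Let $Z$ be a set of at most $n$ states, and let $b_s\in P(s)$ for each $s\in Z$. Then some surrogate has $b_s$ as its unique optimal action at every $s\in Z$. In particular, every action in $P(\psi(h))$ has gap at most $\alpha$ at $h$.*

*Proof.* Color the states outside $Z$ *low* or *high*, independently and uniformly. For each pair $(s,a)$ with at least $M$ successors, fix the $M$ successors that rank smallest in the definition of $\ell(sa)$. Also fix the $M$ that rank largest in the definition of $u(sa)$.

We want a low state in the first set and a high state in the second. The probability that one of these requirements fails is at most $2SA\,2^{-(M-n)}<1$. Fix a coloring that satisfies all of them.

Call $(s,a)$ a *low pair* if $s$ is low, or if $s\in Z$ and $a\ne b_s$. All other pairs are *high pairs*. Let $\xi>0$, and define $B$ as follows.

- For a low pair, take a low successor from the first set. Put $B$ on a history that realizes this edge with reward at most $r^-+\xi$.
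- For a high pair, take a high successor from the second set. Put $B$ on a history that realizes this edge with reward at least $r^+-\xi$.
- For a pair with fewer than $M$ successors, choose $B$ arbitrarily.

Let $m\ge0$ be the least number with $v^*\le\ell+m$ on the low states. Every low pair satisfies
$$q^*(sa)\le\ell(sa)+\xi+\gamma m,$$
trivially so if it has fewer than $M$ successors. Maximizing over $a$ at the low states gives $m\le\xi+\gamma m$. Hence $q^*(sa)\le\ell(sa)+\xi H$ for every low pair. The same argument gives $q^*(sa)\ge u(sa)-\xi H$ for every high pair.

For small enough $\xi$, every $s\in Z$ and $a\ne b_s$ now satisfy
$$q^*(sb_s)\ge u(sb_s)-\xi H>\ell(s)+\xi H\ge q^*(sa).$$
The last claim of the lemma follows from safety, with $Z=\{\psi(h)\}$. ∎

Call an edge $(s,a,s')$ *exceptional* if
$$r^-(sas')+\gamma\ell(s')<\ell(sa)\quad\text{or}\quad r^+(sas')+\gamma u(s')>u(sa).$$
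Each pair $(s,a)$ has fewer than $2M$ exceptional edges. We next find a route through the range of values that avoids them. A state *meets* an interval if it contains a history whose optimal value lies in that interval.

**Lemma 14.** *Let $K=96\,\omega S/H$. If $c$ is small enough, there are intervals $I_0,I_1,\dots$ of length $\omega$ with the following properties.*

1. *They all lie in one interval of length $1/8$ inside $[H/4,H/2]$.*
2. *Each is met by at most $K$ states.*
3. *No exceptional edge leads from a state meeting $I_{j+1}$ to a state meeting $I_j$.*

*Proof.* By (5), $M=O(H+A+\log(1/\varepsilon))$. The function $\varepsilon(H+A+\log(1/\varepsilon))$ is increasing on $(0,1)$. Evaluating it at the upper bound on $\varepsilon$ gives $MA\Lambda H^5\varepsilon=O(c\log(1/c))$. We choose $c$ so that
$$192\,MA\Lambda H^5\varepsilon\le1. \tag{6}$$
In particular $\omega\le1/24$, so $N=\lfloor1/(24\omega)\rfloor$ satisfies $N\ge1/(48\omega)$.

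Place $\lfloor2H\rfloor\ge H$ consecutive bands of length $1/8$ in $[H/4,H/2]$. In a band starting at $y$, take the $N$ *windows*
$$[y+3i\omega,\ y+(3i+1)\omega],\qquad 0\le i<N.$$
Any two windows are at least $2\omega$ apart. By Lemma 12, each state meets at most one of them.

Thus the windows of some band are met by at most $S/H$ states in total. At least $N/2$ of these windows are *light*, meaning that they are met by at most $2S/(HN)\le K$ states.

Fewer than $2MAK$ exceptional edges leave the states that meet a given light window. Each ends in a state that meets at most one window. By (5) and (6),
$$2MAK\le\frac1{96\,\omega}\le\frac N2.$$
So from every light window we can pass to some light window that receives none of its exceptional edges. Repeating this produces a cycle of light windows. Traversing the cycle backwards indefinitely gives $I_0,I_1,\dots$. ∎

We now build a script from its end towards its beginning. At each step, we choose a value and a set of good actions for which the abstraction has no accurate state.

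**Lemma 15.** *There are scripts $x_0,x_1,\dots$ such that $x_{j+1}$ is obtained from $x_j$ by prepending a vector in which action 2 has gap $2\varepsilon$. For all large $j$, we have $2\in P(\psi(h))$ for every history $h$ with remaining script $x_j$.*

*Proof.* We maintain $V^*(x_j)\in I_j$ and numbers $e_j,f_j\in\mathbb F$ such that every $h$ with remaining script $x_j$ satisfies
$$\ell(\psi(h))\le V^*(x_j)-e_j,\qquad u(\psi(h))\ge V^*(x_j)-f_j. \tag{7}$$
Start with a one-vector script whose value lies in $I_0$, and with $e_0=-H$. Throughout, $f_j=\gamma^jH$. Put $d_j=e_j-f_j$.

*One step.* A *pattern* is a pair $(T,a^\star)$ with $a^\star\in T\subseteq\{3,\dots,A\}$. There are $\Lambda$ patterns. The prepended vector is specified by a pattern, a number $g\in\mathbb F\cap[0,\varepsilon]$ and a target value $V\in I_{j+1}\cap\mathbb F$. Its largest reward is $V-\gamma V^*(x_j)$, and its gaps are as follows:

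- $a^\star$ has gap 0;
- the other actions in $T$ have gap $g$;
- action 2 has gap $2\varepsilon$;
- all remaining actions have gap $2\alpha$.

By Lemma 14(1), the largest reward lies in $[1/8,5/8]$. Also $2\alpha\le1/8$. So $x_{j+1}$ is a valid script, and its value is $V$.

Let $h$ have remaining script $x_{j+1}$, and let $s=\psi(h)$. By Lemma 14(3), no edge $(s,a,\psi(ha))$ is exceptional. Hence (7) gives, for every action $a$,
$$\ell(sa)\le V-g_a-\gamma e_j,\qquad u(sa)\ge V-g_a-\gamma f_j. \tag{8}$$
Taking $a=a^\star$ proves the second half of (7) for $j+1$. We also obtain $\ell(s)\le V-\gamma e_j$ and
$$g_a<\gamma d_j\ \Longrightarrow\ a\in P(s). \tag{9}$$

To improve the bound on $\ell(s)$, consider a set $X$ of states and a number $\eta>0$ with $|X|\eta<\omega$. We can choose $V$ so that
$$\ell(s)\notin(V-\gamma e_j-\eta,\ V-\gamma e_j]\quad\text{for all }s\in X. \tag{10}$$
Indeed, each state excludes an interval of values $V$ of length $\eta$. What remains of $I_{j+1}$ contains an open interval, and hence a point of $\mathbb F$.

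*First phase: $d_j\le0$.* Use any pattern and $g=0$. Apply (10) with $\eta=\omega/(2K)$ and with $X$ the set of states meeting $I_{j+1}$. Then (7) holds with $e_{j+1}=\gamma e_j+\eta$. Thus $d_{j+1}=\gamma d_j+\eta$, and $d_j$ becomes positive after finitely many steps.

*Second phase: $d_j>0$.* Put $\eta=4\varepsilon/H\le\varepsilon$ and $g=\min\{\eta,\gamma d_j/2\}$. For each state $s$, fix an action $a(s)$ that maximizes $\ell(sa)$, and give $s$ the *label*
$$\big(P(s)\setminus\{1,2\},\ a(s)\big).$$
Choose a pattern $(T,a^\star)$ that is the label of at most $K/\Lambda$ of the states meeting $I_{j+1}$. Let $X$ consist of those states. By (5),
$$|X|\eta\le\frac{96\,\omega S}{H\Lambda}\cdot\frac{4\varepsilon}H<\omega,$$
so we may choose $V$ to satisfy (10).

Let $h$ have remaining script $x_{j+1}$, and let $s=\psi(h)$. By (9), $T\subseteq P(s)$. By Lemma 13, no action of gap $2\alpha$ belongs to $P(s)$. Therefore $P(s)\setminus\{1,2\}=T$. There are two cases.

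- If $a(s)\ne a^\star$, then $a(s)$ has gap at least $g$, and (8) gives $\ell(s)\le V-\gamma e_j-g$.
- If $a(s)=a^\star$, then $s\in X$, and (8) and (10) give $\ell(s)\le V-\gamma e_j-\eta$.

In both cases, (7) holds with $e_{j+1}=\gamma e_j+g$. Consequently
$$d_{j+1}=\gamma d_j+\min\{\eta,\ \gamma d_j/2\}.$$

While $d_j<2\eta/\gamma$, each step multiplies $d_j$ by $3\gamma/2\ge9/8$. Once $d_j\ge2\eta/\gamma$, the recursion is $d_{j+1}=\gamma d_j+\eta$. Its fixed point $\eta H$ exceeds $2\eta/\gamma$, so the sequence stays in this range and tends to $\eta H=4\varepsilon$. Hence $\gamma d_j>2\varepsilon$ for all large $j$, and (9) completes the proof. ∎

It remains to force action 2 for one effective horizon.

**Theorem 16.** *There is an absolute constant $c>0$ such that the following holds. For $A\ge3$, $3/4\le\gamma<1$ and $0<\varepsilon\le c\,2^{-A}A^{-3}H^{-6}$, every $(\varepsilon,\gamma)$-safe abstraction of the script environment has*
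$$S\ \ge\ \frac{A\,2^A}{9216\,\varepsilon\,(1-\gamma)^2}.$$
*Together with (1), this shows that the worst-case number of states in this range is $\Theta(A2^AH^2/\varepsilon)$.*

*Proof.* Suppose that (5) holds. Take $j$ so large that the conclusion of Lemma 15 applies to $x_{j+1},\dots,x_{j+n}$. Let $h$ be the initial history that announces $x_{j+n}$. Let $Z$ be the set of states of the $n$ histories obtained from $h$ by playing action 2 exactly $0,1,\dots,n-1$ times.

Every $s\in Z$ has $2\in P(s)$. By Lemma 13, there is a surrogate whose optimal policies all play action 2 on $Z$. From $h$, their uplifts lose at least
$$2\varepsilon\sum_{i<n}\gamma^i\ \ge\ 2(1-e^{-1})\,\varepsilon H\ >\ \varepsilon H.$$
This contradicts safety. So (5) fails, and the bound follows from $\Lambda\ge A2^A/24$. ∎

## 6 Conclusions

In environments with bounded bias span, the number of states needed for surrogate planning stays bounded as $\gamma\to1$, and ESA extends to the average reward. This requires an abstraction that depends on the past, even in a fully observed MDP. Over all environments and at high accuracy, none of the factors $A$, $2^A$, $1/\varepsilon$ and $H^2$ in the VADP bound can be reduced. As in earlier work on ESA, our abstractions are constructed from the environment, and we do not address how to learn them.

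Several gaps remain. For the average reward, the exponent of $D/\varepsilon$ lies between 1 and 3. For memoryless abstractions with $A=2$, $D=1$ and $\varepsilon=1/5$, the growth lies between $\sqrt H$ and $H$. Theorem 16 needs a small $\varepsilon$ and action-dependent dispersions, and we do not know whether either restriction can be removed.
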